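# From near-solutions to solutions: performance bounds for arbitrary solvers of random SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned and heuristic SAT solvers often return assignments that violate a few clauses, and their training objectives control only how many. We prove that on random $k$-SAT, for every fixed $k\ge3$ and bounded clause density, any such solver can be made exact at a slightly lower density. Suppose an algorithm leaves at most $r\ge1$ clauses violated on $n$ variables, with $r/n$ below a small constant. Then $\exp(O(r\log^2(n/r)))$ black-box calls to it produce a satisfying assignment, while density and success probability drop by $O((r/n)^{1/8})$. If the density is lowered by a fixed constant and $r\ge\ln n$, an initial success probability of $e^{-r}$ suffices. Nothing is assumed about how the algorithm works, and the results also hold for the community attachment model with a fixed number of communities. As a consequence, the Lovász Local Lemma loss of a learned oracle bounds the time needed to find exact solutions at lower density. In the other direction, average-case hardness of exact solving implies average-case hardness of approximation at every higher density.

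## I. Introduction

Machine learning is increasingly used to build solvers for the *Boolean satisfiability problem* (SAT), but it rarely comes with guarantees. Kramer, Boes and Eisert [1] proposed a way to obtain them. They train a graph neural network as an *oracle factory*, which maps each formula to a distribution that guides a stochastic local search. Their loss function is derived from the *Lovász Local Lemma* (LLL). It bounds the expected number of clauses left violated by a variant of the Moser–Tardos algorithm [2, 3].

The resulting lower bound on the probability of finding a solution is one minus the expected loss. It therefore says nothing once the loss, summed over all clauses, reaches one.

Behind this gap lies a question about all algorithms: *can it be much easier to nearly satisfy a random formula than to satisfy it?* The usual tools do not answer it. A near-solution need not be close to any solution. Restarts need not help, because a solver's errors may be systematic. In the worst case, the PCP theorem relates the exact and the approximate problem [4], but it produces formulas that are far from random.

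The main idea of this work is to modify the solver's input. We append a few random clauses, hide all clauses that touch a small random set of variables, and replace the hidden clauses by fresh ones. The query is again a random formula. We show that it has a small but quantifiable chance of halving the solver's error, whatever the solver does. Iterating removes the error.

### A. Contributions

All statements concern fixed $k\ge3$, bounded density, and $r/n$ below a small constant.

- We give a black-box reduction from exact to approximate solving of random $k$-SAT. Removing $r$ violated clauses costs a factor $\exp(O(r\log^2(n/r)))$ in time and $O((r/n)^{1/8})$ in density and success probability (Theorem III.1).
- For a fixed loss in density and $r\ge\ln n$, the approximate solver needs to succeed only with probability $e^{-r}$. The exact solver then succeeds with high probability (Theorem III.2).
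- We bound the time needed for exact solving, at lower density, in terms of the LLL loss of any factory of product oracles (Corollary III.3).
- We obtain an average-case counterpart of the PCP theorem. If exact solving needs time $\exp(n^\gamma)$ at some density, then at every higher density efficient algorithms leave $\Omega(n^\gamma/\log^2n)$ clauses violated (Corollary III.4).

The results hold for a class of clause distributions that includes the uniform one and the community attachment model with a fixed number of communities, two of the models used in Ref. [1].

### B. Related work

*Existence of solutions and near-solutions:* Coppersmith, Gamarnik, Hajiaghayi and Sorkin [5] conjectured that near-satisfiability of random formulas implies satisfiability. Carenini [6] recently proved that the satisfiability threshold exists. OpenAI [7] showed for $k=3$ that if assignments with $o(n)$ violations exist at one density, then solutions exist at every smaller density. Panchenko [8] gives this for all $k\ge3$. These results compare optima over all assignments and do not convert one algorithm into another.

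We borrow three ideas from this line of work:

- measuring error by the number of deleted variables;
- comparing short clauses with full ones, which goes back to Friedgut [9];
- gaining a square by testing both values of a deleted variable.

In particular, the exponent $2(k-1)/k>1$ that drives our proof is Carenini's. The new difficulty is that the possible outputs of an algorithm are not monotone in the formula. They may change completely when one clause is added, and they depend on the clauses of a deleted variable. The masking step and the weight process of Appendix A address these two problems.

*Algorithms and reductions:* Particular algorithms, such as Fix [10], end with a repair phase tailored to their own output. Lower bounds for approximate solving are known for restricted classes, such as low-degree polynomials [11]. Applebaum [12] derives hardness of gap problems from cryptographic assumptions, using other instance distributions. Hirahara and Shimizu [13] prove that several weak and strong forms of the planted clique conjecture are equivalent. We know of no published reduction from exact to approximate solving of random $k$-SAT for arbitrary algorithms. Our auxiliary Lemma C.1 follows Talagrand's induction method [14] and is close in spirit to reverse hypercontractivity [15].

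## II. Methods

### A. Random SAT

A $k$-clause is a set of $k$ literals on distinct variables from $[n]=\{1,\dots,n\}$. For a distribution $\mathcal D$ on $k$-clauses, we write $\phi\sim\mathcal D^m$ for a formula of $m$ independent clauses. Its *density* is $m/n$. For $\kappa\ge1$, we call $\mathcal D$ *$\kappa$-diffuse* if the following hold.

- **(D1)** Every clause has probability at most $\kappa n^{-k}$.
- **(D2)** Every literal lies in $c\sim\mathcal D$ with probability at least $1/(\kappa n)$.
- **(D3)** For every set $L$ of at least $\kappa$ literals, $\Pr(c\subseteq L)\ge\kappa^{-1}(|L|/n)^k$.

Ordinary random $k$-SAT, where $\mathcal D$ is uniform, is $\kappa$-diffuse with $\kappa$ depending only on $k$. Conditions (D1) and (D2) are immediate. For (D3), draw the literals one at a time. If $|L|\ge4k$, each falls in $L$ with conditional probability at least $|L|/(4n)$.

The *community attachment* model [16] splits the variables into $q\ge k$ equal communities. With probability $P>0$ a clause is uniform within a random community, and otherwise it is uniform across $k$ distinct communities. This model is $\kappa$-diffuse with $\kappa=\kappa(k,q,P)$. For (D3), apply the preceding estimate in a community that holds at least $|L|/q$ literals of $L$.

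### B. Oracle factories and the LLL loss

As in Ref. [1], an oracle factory maps $\phi=c_1\wedge\dots\wedge c_m$ to a distribution $O$ on $\{0,1\}^n$ and weights $\mu:[m]\to[0,\infty)$. We take $O$ to be a product distribution. Let $P_O(j)$ be the probability that a sample violates $c_j$. Let $\Gamma^+(j)$ index the clauses that share a variable with $c_j$, including $c_j$ itself. The LLL loss in the $1$-norm is

$$
L_{\rm LLL}(\phi)=\sum_{j=1}^m\max\Big(0,\;P_O(j)\prod_{j'\in\Gamma^+(j)}(1+\mu(j'))-\mu(j)\Big).
$$

**Proposition II.1** (Harris and Srinivasan [3]; see also Ref. [1]). *Given $\phi$, $O$ and $\mu$, a variant of the Moser–Tardos algorithm makes at most $\sum_j\mu(j)$ resampling steps in expectation. Its output violates at most $L_{\rm LLL}(\phi)$ clauses in expectation.*

This proposition is used only in Corollary III.3.

### C. Solvers with a defect

A *candidate* is a pair $(x,Y)$ with $x\in\{0,1\}^n$ and $Y\subseteq[n]$. Its *defect* is $|Y|$. It *covers* a clause, of any width, if $x$ satisfies the clause or the clause contains a variable of $Y$. It covers a formula if it covers every clause.

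An *$(m,r,p)$-solver* is a randomized algorithm that always returns a candidate and, on input $\phi\sim\mathcal D^m$, returns one of defect at most $r$ covering $\phi$ with probability at least $p$. The probability is over the formula and the algorithm.

An assignment violating at most $r$ clauses gives such a candidate: put one variable of each violated clause into $Y$. An $(m,0,p)$-solver finds exact solutions.

A solver built from a solver $A$ has *overhead* $R$ if it makes at most $R$ calls to $A$ and takes $R\cdot\mathrm{poly}(n)$ other steps in expectation. Drawing a clause from $\mathcal D$ counts as one step. All our constructions use $A$ as a black box.

### D. Masked queries

Let $A$ be an $(m,r,p)$-solver. We may assume that $A$ first shuffles its input, so that its output distribution does not depend on the order of the clauses. Put $\varepsilon=r/n$ and $u=\lceil n\varepsilon^{1/8}\rceil$.

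> **Algorithm 1: Masked query**
>
> **Input:** a formula $\phi$ with $m-2u$ clauses
>
> **Output:** a candidate covering $\phi$, or failure
>
> 1. Form $\psi$ by appending $2u$ independent *padding* clauses from $\mathcal D$ to $\phi$.
> 2. Choose a uniformly random set $X\subseteq[n]$ of size $r$.
> 3. Form $\psi'$ by replacing each clause of $\psi$ that meets $X$ with an independent clause from $\mathcal D$, conditioned on meeting $X$.
> 4. Let $x$ be the assignment returned by $A(\psi')$. Overwrite $x|_X$ with fair random bits.
> 5. If $(x,Y)$ covers $\phi$ for some $Y\subseteq X$ with $|Y|\le r/2$, return it. Otherwise fail.

By (D2), step 3 can be done by rejection sampling in expected polynomial time. Step 5 takes $2^r\,\mathrm{poly}(n)$ steps.

**Proposition II.2.** *Fix $k\ge3$, $\kappa\ge1$ and $\alpha>0$. There are $\varepsilon_0,C>0$ such that the following holds whenever $\mathcal D$ is $\kappa$-diffuse, $1\le r\le\varepsilon_0n$ and $2u\le m\le\alpha n$. Repeating Algorithm 1 turns any $(m,r,p)$-solver into an*

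$$
\big(m-2u,\ \lfloor r/2\rfloor,\ p-\varepsilon^{1/8}\big)\text{-solver}
$$

*with overhead $\exp(Cr\ln^2(n/r))$.*

The proof is in Appendix A, and its idea is as follows. We weight each candidate by its probability of being produced, with a penalty for each variable in $Y$, and reveal the padding one clause at a time. A variable is worth its penalty only if both of its values are blocked by its own clauses.

Suppose a fraction $\tau$ of the literals is almost never available. Then both values are blocked with probability about $\tau^{2(k-1)}$, while about $\tau^{-k}$ padding clauses destroy most of the weight. The total weight can collapse only about $r$ times, up to logarithmic factors, so $\tau$ is usually small. Since $2(k-1)>k$, far fewer than $r$ variables are then blocked.

## III. Main results

### A. From near-solutions to solutions

**Theorem III.1.** *Fix $k\ge3$, $\kappa\ge1$ and $\alpha>0$. There are $\varepsilon_0,C>0$ with the following property. Let $\mathcal D$ be $\kappa$-diffuse, and let $r,m,m'$ be integers with $1\le r\le\varepsilon_0n$, $m\le\alpha n$ and*

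$$
0\le m'\le m-50\,n\,(r/n)^{1/8}.
$$

*Then any $(m,r,p)$-solver yields an algorithm that finds a satisfying assignment of $\phi\sim\mathcal D^{m'}$ with probability at least $p-13(r/n)^{1/8}$. The overhead is $\exp(Cr\ln^2(n/r))$.*

For $r=o(n)$, both the density and the success probability are asymptotically unchanged. The overhead is comparable, up to a logarithm in the exponent, to searching a Hamming ball of radius $r$. The theorem does not need that ball to contain a solution. The proof is in Appendix B.

If we give up a fixed amount of density, the approximate solver may also fail almost always.

**Theorem III.2.** *Fix $k\ge3$, $\kappa\ge1$ and $0<\beta<\alpha$. There are $\varepsilon_1,C_1>0$ such that the following holds for all large $n$, all $\kappa$-diffuse $\mathcal D$ and all integers $r$ with $\ln n\le r\le\varepsilon_1n$.*

*Suppose that, on $\phi\sim\mathcal D^{\lfloor\alpha n\rfloor}$, an algorithm violates at most $r$ clauses with probability at least $e^{-r}$. Then it yields an algorithm that finds a satisfying assignment of $\phi\sim\mathcal D^{\lfloor\beta n\rfloor}$ with probability at least $1-n^{-1/9}$. The overhead is $\exp(C_1r\ln^2(n/r))$.*

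The proof is in Appendix C.

*Remark.* Some loss in density is necessary, because formulas just above the satisfiability threshold have near-solutions but no solutions.

The exponent in Theorem III.2 is also within a factor $O(\ln^2(n/r))$ of the best possible, in the following sense. Below the threshold, consider a box that performs exhaustive search with probability $2e^{-r}$ and otherwise returns a fixed assignment. With high probability, a reduction making $o(e^r)$ calls sees only the fixed assignment. It would therefore have to solve the formula without help.

### B. A performance bound from the LLL loss

**Corollary III.3.** *In the setting of Theorem III.2, suppose a factory of product oracles runs in time $T\ge1$ and satisfies*

$$
\mathbb E\,L_{\rm LLL}(\phi)\le\Lambda,\qquad \mathbb E\sum_j\mu(j)\le T
$$

*on $\phi\sim\mathcal D^{\lfloor\alpha n\rfloor}$. Let $r=\lceil4\Lambda+\ln n\rceil$ and assume $r\le\varepsilon_1n$. Then formulas from $\mathcal D^{\lfloor\beta n\rfloor}$ can be solved exactly, with probability at least $1-n^{-1/9}$, in expected time*

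$$
\exp\big(C_1r\ln^2(n/r)\big)\cdot T\cdot\mathrm{poly}(n).
$$

*Proof.* Run the factory and then the algorithm of Proposition II.1, stopping it if it exceeds $4T$ resampling steps. By two applications of Markov's inequality, it finishes with at most $r$ violated clauses with probability at least $1/2\ge e^{-r}$. Apply Theorem III.2. ∎

The bound is independent of the depth, width and architecture of the model. An expected loss of $n^\gamma$ with $\gamma<1$, for example, gives overhead $\exp(O(n^\gamma\log^2n))$.

### C. Exact and approximate hardness

Let $\mathcal D=\mathcal D_n$ be $\kappa$-diffuse for a fixed $\kappa$ and samplable in polynomial time. Numerical parameters are taken to be rational.

**Corollary III.4.** *Fix $k\ge3$ and $0<\beta<\alpha$.*

*(a) Suppose a quasi-polynomial-time algorithm violates at most $(\ln n)^{O(1)}$ clauses at density $\alpha$, with probability at least $\exp(-(\ln n)^{O(1)})$. Then a quasi-polynomial-time algorithm finds solutions at density $\beta$ with probability $1-o(1)$.*

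*(b) Let $0<\gamma<1$. Suppose that every randomized algorithm with running time $\exp(n^\gamma)$ finds a solution at density $\beta$ with probability at most $1/2$, for all large $n$. Then there is $c>0$ such that the following holds with $r=\lfloor cn^\gamma/\ln^2n\rfloor$. At density $\alpha$, every randomized algorithm with running time $\exp(n^\gamma/2)$ violates more than $r$ clauses with probability at least $1-e^{-r}$, for all large $n$.*

*Proof.* For (a), apply Theorem III.2 with $r$ a sufficiently large power of $\ln n$, and stop the resulting algorithm at $n$ times the bound on its expected running time.

For (b), take $c\le1/(4C_1)$. If an algorithm broke the conclusion for infinitely many $n$, Theorem III.2 would give, for those $n$, an exact solver with success probability $1-o(1)$ and expected time $\exp(3n^\gamma/4)\,\mathrm{poly}(n)$. Stopping it at time $\exp(n^\gamma)$ changes the success probability by $o(1)$. This contradicts the hypothesis. ∎

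## IV. Conclusion and future work

On random $k$-SAT with $k\ge3$, an algorithm that leaves $r$ clauses violated can be made exact with overhead $\exp(O(r\log^2(n/r)))$ and a small loss in density. This gives the LLL loss a meaning for exact solving well beyond the range in which it is smaller than one.

The result is a complexity statement, and its constants are not practical. The overhead bound is quasi-polynomial even for $r=1$ and exponential when $r$ is linear in $n$. Recent preprints report $2^{o(n)}$-time algorithms for worst-case $k$-SAT that save logarithmic factors in the exponent (see Ref. [17]). Our bound is therefore of most interest for $r\le n^{1-\Omega(1)}$.

Three questions remain open here. Can the factor $\log^2(n/r)$ be removed? Is polynomial overhead possible for structured solvers, such as graph neural networks? Does the reduction extend to distributions with power-law degrees, which are not diffuse?

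## Appendix A: Detailed analysis of masked queries

We prove Proposition II.2. Implicit constants depend only on $k,\kappa,\alpha$, and $\varepsilon=r/n$ is sufficiently small in terms of these. Note that $n\ge1/\varepsilon$.

We use Ville's inequality: a nonnegative supermartingale with initial mean $a$ ever reaches $b$ with probability at most $a/b$. It also applies conditionally, starting from a stopping time.

### 1. Parameters and the pool of padding clauses

Put $\lambda=\ln(1/\varepsilon)$ and

$$
\begin{gathered}
N=\lceil n/\varepsilon\rceil,\qquad \tau=\varepsilon^{6/(7k)},\qquad h=\lceil3\lambda\rceil,\qquad g=\lceil8\kappa\lambda\varepsilon^{-6/7}\rceil,\qquad d=hg,\\
B=\lceil30r\lambda^2\rceil,\qquad w=\varepsilon^{5h+7},\qquad z=\varepsilon^2w^r\binom nr^{-2}.
\end{gathered}
$$

For small $\varepsilon$,

$$
2u\le n\le \frac N2,\quad \frac uN\ge\varepsilon^2,\quad 2kg\le\frac1\varepsilon,\quad \tau n\ge\kappa,\quad Bd\le u,\quad z\ge e^{-16r\lambda^2}. \tag{A1}
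$$

The fifth inequality follows from $Bd=O(n\lambda^4\varepsilon^{1/7})$. The last follows from $\ln(1/z)\le2\lambda+(5h+7)r\lambda+2r(1+\lambda)$. The assumption $k\ge3$ enters through

$$
\tau^{2(k-1)}\le\varepsilon^{8/7}. \tag{A2}
$$

Let $\phi\sim\mathcal D^{m-2u}$. For the analysis only, we generate the padding in two stages. Draw a *pool* $D_1,\dots,D_N$ of independent clauses from $\mathcal D$, and an independent uniformly random injection $\pi:[2u]\to[N]$. Set

$$
C_t=D_{\pi(t)},\qquad \phi_t=\phi\wedge C_1\wedge\dots\wedge C_t,\qquad \psi=\phi_{2u}.
$$

The $C_t$ are independent samples from $\mathcal D$, as in Algorithm 1. Let $\mathcal F_t$ be generated by $\phi$, the whole pool, and $\pi(1),\dots,\pi(t)$. Revealing the pool in advance limits how strongly the solver can react to the next clause; see (W2) below.

Call the pool *good* if every set $L$ of at least $\tau n$ literals contains at least $N\varepsilon^{6/7}/(2\kappa)$ of its entries. By (D3), Chernoff's bound and a union bound over $L$,

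$$
\Pr(\text{the pool is not good})\le4^n\exp\big(-n\varepsilon^{-1/7}/(8\kappa)\big)\le e^{-n}\le\varepsilon^2. \tag{A3}
$$

At most $n\le N\varepsilon^{6/7}/(4\kappa)$ entries are ever used. Hence, for a good pool, any $t<2u$ and any $\mathcal F_t$-measurable $L$ with $|L|\ge\tau n$,

$$
\Pr(C_{t+1}\subseteq L\mid\mathcal F_t)\ge\varepsilon^{6/7}/(4\kappa). \tag{A4}
$$

### 2. The weight process

Let $M_X(x\mid\psi)$ be the probability that steps 3 and 4 of Algorithm 1 produce $x$, given $\psi$ and $X$. It depends on $\psi$ only through the multiset of clauses that avoid $X$. It is unchanged by flipping a coordinate of $x$ in $X$.

For $0\le t\le2u$, define the weight of a candidate by

$$
\nu_t(x,Y)=w^{|Y|}\,\mathbf 1\{(x,Y)\text{ covers }\phi_t\}\,\binom nr^{-1}\sum_{X\supseteq Y,\ |X|=r}\mathbb E\big[M_X(x\mid\psi)\,\big|\,\mathcal F_t\big]. \tag{A5}
$$

Let $Z_t$ be the total weight. Since each $X$ has $2^r$ subsets and $w\le1$, we have $Z_t\le2^r$.

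**Lemma A.1.** *For every candidate $(x,Y)$:*

- **(W1)** *$\nu_t(x,Y)$ is a nonnegative supermartingale with respect to $(\mathcal F_t)$.*
- **(W2)** *$\nu_{t+1}(x,Y)\le\varepsilon^{-2}\nu_t(x,Y)$ for $t<u$.*

*Proof.* The conditional expectations in (A5) are martingales, and the indicator is nonincreasing in $t$. This gives (W1).

Given $\mathcal F_t$, the quantity $M_X(x\mid\psi)$ is a nonnegative function of the set $\{\pi(t+1),\dots,\pi(2u)\}$. This set is uniform among the $(2u-t)$-subsets of the unused indices. Learning that $\pi(t+1)=a$ changes its law to the same law conditioned on containing $a$. The event of containing $a$ has probability $(2u-t)/(N-t)\ge u/N\ge\varepsilon^2$. So the conditional expectation grows by a factor of at most $\varepsilon^{-2}$, which gives (W2). ∎

**Lemma A.2.** *With probability at least $p-2\varepsilon$, we have $Z_t\ge z$ for all $0\le t\le2u$.*

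*Proof.* Run $A$ on $\psi\sim\mathcal D^m$ itself and call its assignment $x^A$. For an $r$-set $X$, let $E_X$ be the event that $(x^A,X)$ covers $\psi$. Whenever $A$ succeeds, some $E_X$ holds, because its set $Y$ can be enlarged to size $r$. Put

$$
q_X=\sum_x M_X(x\mid\psi)\,\mathbf 1\{(x,X)\text{ covers }\psi\}.
$$

Condition on the positions and values of the clauses of $\psi$ that avoid $X$. Then $\psi$ has the same law as the formula $\psi'$ in step 3. Whether $(x,X)$ covers $\psi$ depends only on the conditioned clauses and on $x$ outside $X$. Thus $q_X$ is the conditional probability of $E_X$. For every $\theta>0$, it follows that

$$
\Pr(E_X,\ q_X<\theta)=\mathbb E\big[q_X\mathbf 1\{q_X<\theta\}\big]\le\theta.
$$

Take $\theta=\varepsilon\binom nr^{-1}$ and sum over $X$. With probability at least $p-\varepsilon$, some $X$ has $q_X\ge\theta$. The candidates with $Y=X$ then give $Z_{2u}\ge w^r\binom nr^{-1}\theta=z/\varepsilon$.

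By (W1) and Ville's inequality, the probability that $Z_t$ falls below $z$ and later reaches $z/\varepsilon$ is at most $\varepsilon$. ∎

### 3. Short clauses and padding clauses

In this subsection and the next, fix a variable $v$ and a time $t$ with $t+d\le u$.

For a list $\mathbf H$ of clauses of any widths, let $\nu^v_s[\mathbf H]$ be the total $\nu_s$-weight of the candidates that have $v\in Y$ and cover every clause in $\mathbf H$. We treat a literal as a clause of width one. Let $Z^v_s$ be the value for the empty list. For fixed $\mathbf H$, these quantities inherit (W1) and (W2).

For a literal $\ell$, let $\mathcal D_\ell$ be the law of $c\setminus\{\ell\}$, where $c\sim\mathcal D$ is conditioned to contain $\ell$. By (D1) and (D2), every set $L$ of literals satisfies

$$
\Pr_{H\sim\mathcal D_\ell}(H\subseteq L)\le\kappa^2(|L|/n)^{k-1}. \tag{A6}
$$

For $\ell\in\{v,\bar v\}$, define

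$$
Q_\ell=\Pr_{\mathbf H\sim\mathcal D_\ell^h}\big(\nu^v_t[\mathbf H]<\varepsilon^{5h+2}Z^v_t\big),\qquad \mathcal S=\big\{Z^v_{t+d}\ge\varepsilon^2Z^v_t\big\}.
$$

The probability is over fresh clauses $\mathbf H$ only, so $Q_\ell$ is an $\mathcal F_t$-measurable random variable. The next lemma says that weight which survives $d$ padding clauses is rarely destroyed by $h$ short clauses.

**Lemma A.3.** $\ \mathbb E[Q_\ell^2\,\mathbf 1_{\mathcal S}]=O(\lambda^2\varepsilon^{8/7})$.

*Proof.* We exchange the short clauses, one at a time, for $g$ padding clauses each. For $0\le i\le h$, put

$$
s_i=t+(h-i)g,\qquad \theta_i=\varepsilon^{5i+2}Z^v_t,\qquad Q^{(i)}=\Pr_{\mathbf H}\big(\nu^v_{s_i}[H_1,\dots,H_i]<\theta_i\big).
$$

Then $Q^{(h)}=Q_\ell$, and $Q^{(0)}=0$ on $\mathcal S$. For $i\ge1$, let

$$
L_i=\big\{\text{literals }\ell':\ \nu^v_{s_i}[H_1,\dots,H_{i-1},\ell']<\theta_i\big\},
$$

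$$
\eta_i=\Pr_{\mathbf H}\big(|L_i|\ge\tau n\ \text{ and }\ \nu^v_{s_{i-1}}[H_1,\dots,H_{i-1}]\ge\theta_{i-1}\big).
$$

A candidate covers a clause exactly when it covers one of its literals. So the event defining $Q^{(i)}$ implies $H_i\subseteq L_i$. The set $L_i$ does not depend on $H_i$. Splitting according to whether $|L_i|<\tau n$ and using (A6), we obtain

$$
Q^{(i)}\le\kappa^2\tau^{k-1}+\Pr_{\mathbf H}(|L_i|\ge\tau n)\le\kappa^2\tau^{k-1}+\eta_i+Q^{(i-1)}. \tag{A7}
$$

We claim that $\mathbb E\eta_i\le3\varepsilon^2$. Fix $H_1,\dots,H_{i-1}$ and abbreviate

$$
f_s=\nu^v_s[H_1,\dots,H_{i-1}],\qquad f_s(\ell')=\nu^v_s[H_1,\dots,H_{i-1},\ell'].
$$

Condition on $\mathcal F_{s_i}$, and suppose that the pool is good and $|L_i|\ge\tau n$. In particular $\theta_i>0$. By (A4), the probability that none of the next $g$ padding clauses is contained in $L_i$ is at most

$$
\exp\big(-g\varepsilon^{6/7}/(4\kappa)\big)\le\varepsilon^2.
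$$

Now let $s_i\le s<s_{i-1}$. Every candidate of positive $\nu_{s+1}$-weight covers $C_{s+1}$. By (W2),

$$
f_{s+1}\le\varepsilon^{-2}\sum_{\ell'\in C_{s+1}}f_s(\ell').
$$

Given $\mathcal F_s$, each index is chosen as $\pi(s+1)$ with probability at most $2/N$. By (W1), $\mathbb E f_s(\ell')\le f_{s_i}(\ell')<\theta_i$ for $\ell'\in L_i$. Still conditionally on $\mathcal F_{s_i}$, and using (W1) in the first step,

$$
\begin{aligned}
\mathbb E\big[f_{s_{i-1}}\mathbf 1\{C_{s+1}\subseteq L_i\}\big]
&\le\mathbb E\big[f_{s+1}\mathbf 1\{C_{s+1}\subseteq L_i\}\big]\\
&\le\frac{2\varepsilon^{-2}}N\sum_{a:\,D_a\subseteq L_i}\ \sum_{\ell'\in D_a}\mathbb E f_s(\ell')
\ \le\ 2k\varepsilon^{-2}\theta_i.
\end{aligned}
$$

By (A1), the sum over the $g$ values of $s$ is at most $\varepsilon^{-3}\theta_i=\varepsilon^2\theta_{i-1}$. By Markov's inequality, the probability that one of these padding clauses lies in $L_i$ and yet $f_{s_{i-1}}\ge\theta_{i-1}$ is at most $\varepsilon^2$. Adding (A3) and averaging over $H_1,\dots,H_{i-1}$ proves the claim.

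On $\mathcal S$, summing (A7) gives $Q_\ell\le h\kappa^2\tau^{k-1}+\sum_i\eta_i$. Since each $\eta_i\le1$,

$$
\mathbb E[Q_\ell^2\mathbf 1_{\mathcal S}]\le2h^2\kappa^4\tau^{2(k-1)}+2h\sum_i\mathbb E\eta_i\le2h^2\kappa^4\varepsilon^{8/7}+6h^2\varepsilon^2,
$$

where we used (A2). ∎

### 4. Few variables carry weight

Call the window $[t,t+d]$ *calm* if $Z_t>0$ and $Z_{t+d}\ge Z_t/16$. Call $v$ *heavy* for this window if $Z^v_{t+d}\ge(\varepsilon/8)Z_{t+d}$.

**Lemma A.4.** *The probability that the window is calm and $v$ is heavy is $O(\lambda^2\varepsilon^{8/7})$.*

*Proof.* For $\ell\in\{v,\bar v\}$, let $\mathbf H_\ell$ list the clauses $c\setminus\{\ell\}$, where $c$ runs over the clauses of $\phi_t$ that contain $\ell$.

*Step 1: removing $v$ from $Y$.* We show that

$$
\nu^v_t[\mathbf H_\ell]\le2wZ_t. \tag{A8}
$$

If $v\in Y$, flipping $x_v$ changes neither $\nu_t(x,Y)$ nor the set of clauses covered. So half of $\nu^v_t[\mathbf H_\ell]$ comes from candidates in which $\ell$ is false.

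Take such a candidate of positive weight. Then $(x,Y\setminus\{v\})$ still covers $\phi_t$. Indeed, clauses containing $\ell$ are covered through $\mathbf H_\ell$, clauses containing its negation are satisfied, and the others are unaffected. Removing $v$ from $Y$ only enlarges the sum over $X$ in (A5), so

$$
\nu_t(x,Y\setminus\{v\})\ge\nu_t(x,Y)/w.
$$

The map $(x,Y)\mapsto(x,Y\setminus\{v\})$ is injective on these candidates. Summing proves (A8).

*Step 2: both values of a heavy variable are blocked.* Suppose the window is calm and $v$ is heavy. Then

$$
Z^v_{t+d}\ge(\varepsilon/128)Z_t\ge\varepsilon^2Z_t>0.
$$

Since $Z_t\ge Z_t^v$, the event $\mathcal S$ holds. By (W1) and Markov's inequality, $Z^v_{t+d}\le\varepsilon^{-2}Z^v_t$ outside an event of probability $\varepsilon^2$. Outside that event we have $0<Z_t\le\varepsilon^{-4}Z^v_t$, and (A8) gives

$$
\nu^v_t[\mathbf H_\ell]\le2\varepsilon^{5h+3}Z^v_t<\varepsilon^{5h+2}Z^v_t\qquad\text{for both }\ell\in\{v,\bar v\}. \tag{A9}
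$$

*Step 3: independence.* In $\phi$ and in the pool, replace every clause involving $v$ by its literal on $v$. Let $\mathcal G$ be generated by the resulting data and by $\pi$.

For $X\ni v$, the expectation $\mathbb E[M_X(x\mid\psi)\mid\mathcal F_s]$ is an average, over the unrevealed values of $\pi$, of quantities that depend only on clauses avoiding $X$. A candidate with $v\in Y$ covers every clause involving $v$. Hence all weights $\nu_s(x,Y)$ with $v\in Y$ are $\mathcal G$-measurable. So are $\mathcal S$, $Q_v$, $Q_{\bar v}$ and the lengths of the lists $\mathbf H_v,\mathbf H_{\bar v}$.

Given $\mathcal G$, the entries of the two lists are independent, with laws $\mathcal D_v$ and $\mathcal D_{\bar v}$ respectively. Appending clauses to a list can only decrease $\nu_t^v[\,\cdot\,]$. Therefore, if both lengths are at most $h$, then (A9) has conditional probability at most $Q_vQ_{\bar v}$.

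By (D1), a random clause involves $v$ with probability at most $2^k\kappa/n$. The exponential moment bound shows that $v$ occurs more than $h$ times in $\phi_t$ with probability at most $e^{-h}\exp(2^{k+1}\kappa\alpha)\le\varepsilon^2$.

The probability in the lemma is thus at most

$$
2\varepsilon^2+\mathbb E[Q_vQ_{\bar v}\mathbf 1_{\mathcal S}].
$$

Use $2Q_vQ_{\bar v}\le Q_v^2+Q_{\bar v}^2$ and Lemma A.3. ∎

### 5. Proof of Proposition II.2

Consider the $B$ windows $[bd,(b+1)d]$ with $0\le b<B$. By (A1), they all end by time $u$.

*Most windows are calm.* Let $J_b$ count the indices $b'<b$ with $Z_{(b'+1)d}<Z_{b'd}/16$. For every $y\ge0$,

$$
2^{\mathbf 1\{y<1/16\}}\sqrt y\le\frac{1+y}2.
$$

Apply this to $y=Z_{(b+1)d}/Z_{bd}$, which has conditional mean at most one. Since $Z_t$ stays at zero once it reaches zero, $2^{J_b}\sqrt{Z_{bd}}$ is a supermartingale. Its initial value is at most $2^{r/2}$. By (A1),

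$$
\Pr(Z_{Bd}\ge z,\ J_B\ge B/2)\le2^{r/2-15r\lambda^2}e^{8r\lambda^2}\le\varepsilon. \tag{A10}
$$

*Few windows are crowded.* Call a window *crowded* if it is calm and has more than $r/8$ heavy variables. By Lemma A.4 and Markov's inequality, each window is crowded with probability at most

$$
(8n/r)\cdot O(\lambda^2\varepsilon^{8/7})=O(\lambda^2\varepsilon^{1/7}).
$$

By Markov's inequality again, the probability that at least $B/2$ windows are crowded is also $O(\lambda^2\varepsilon^{1/7})$.

Combine this with Lemma A.2 and (A10). With probability at least $p-3\varepsilon-O(\lambda^2\varepsilon^{1/7})$, all $Z_t$ are at least $z$, and some window is calm but not crowded. Let $s$ be the end of such a window. Then

$$
\sum_{x,Y}|Y|\,\nu_s(x,Y)=\sum_vZ^v_s\le\frac r8Z_s+n\cdot\frac\varepsilon8Z_s=\frac r4Z_s.
$$

Let $S_t$ be the total $\nu_t$-weight of candidates with $|Y|\le r/2$. The last inequality gives $S_s\ge Z_s/2\ge z/2$.

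*From weight to success probability.* Let $\sigma(\phi)$ be the probability that Algorithm 1 succeeds on $\phi$. By (A5), and because each $X$ has $2^r$ subsets,

$$
\mathbb E[S_0\mid\phi]\le2^r\sigma(\phi).
$$

By (W1), $S_t$ is a nonnegative supermartingale. Put $\sigma_0=\varepsilon z\,2^{-r-1}$. Ville's inequality, conditionally on $\phi$, gives

$$
\Pr\Big(\max_tS_t\ge z/2,\ \sigma(\phi)<\sigma_0\Big)\le\varepsilon.
$$

Hence $\sigma(\phi)\ge\sigma_0$ with probability at least $p-4\varepsilon-O(\lambda^2\varepsilon^{1/7})$.

Repeat Algorithm 1 independently $\lceil\lambda/\sigma_0\rceil$ times and return the first success, or an arbitrary candidate if there is none. If $\sigma(\phi)\ge\sigma_0$, all repetitions fail with probability at most $e^{-\lambda}=\varepsilon$. The overall success probability is at least

$$
p-5\varepsilon-O(\lambda^2\varepsilon^{1/7})\ge p-\varepsilon^{1/8}.
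$$

By (A1), the overhead, including the search in step 5, is $\exp(O(r\lambda^2))$. ∎

## Appendix B: Iteration and proof of Theorem III.1

We may assume $\varepsilon_0\le e^{-2}$. Put $\varepsilon=r/n$, $r_0=r$ and $r_{i+1}=\lfloor r_i/2\rfloor$, so that $r_i\le2^{-i}r$. Apply Proposition II.2 repeatedly, each time to the solver just constructed, until the defect is zero. The sums below run over the stages with $r_i\ge1$.

Since $\sum_{i\ge0}2^{-i/8}<12.1$, the number of clauses lost is at most

$$
\sum_i2\big\lceil n(r_i/n)^{1/8}\big\rceil\le4n\varepsilon^{1/8}\sum_i2^{-i/8}\le50n\varepsilon^{1/8}.
$$

In particular, every stage has enough clauses for the proposition to apply. The success probability falls by at most $\sum_i(r_i/n)^{1/8}\le13\varepsilon^{1/8}$.

There are $O(\log n)$ stages, and their overheads multiply. The function $y\ln^2(n/y)$ is increasing for $0<y\le n/e^2$. So the logarithm of the product is at most

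$$
C\sum_{i\ge0}2^{-i}r\big(\ln(n/r)+i\ln2\big)^2=O\big(r\ln^2(n/r)\big).
$$

The resulting exact solver works on formulas with some number $m''\ge m'$ of clauses. Given $\phi\sim\mathcal D^{m'}$, append $m''-m'$ independent clauses and run it. ∎

## Appendix C: Generalization to Theorem III.2

### 1. An inequality for partially specified formulas

Let $0<\delta\le1/4$ and $a=\delta/4$. Let $\omega$ be a list of $m$ independent entries, each of which is blank with probability $\delta$ and otherwise a clause from $\mathcal D$.

For a nonnegative function $f$ of $m$ clauses, write $f(\omega)$ for its average when the blanks are filled independently from $\mathcal D$. For $I\subseteq[m]$, let $\omega^I$ be $\omega$ with the positions in $I$ made blank. Define

$$
\mathsf Tf(\omega)=\max_{I\subseteq[m]}2^{-|I|}f(\omega^I).
$$

**Lemma C.1.** $\ \mathbb E_\omega\big[(\mathsf Tf)^{-a}\big]\le1/\mathbb E_{\mathcal D^m}[f^a]$.

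*Proof.* Write $\|f\|=(\mathbb Ef^a)^{1/a}$. There is nothing to prove if $\|f\|=0$. We use induction on $m$, the case $m=0$ being an equality.

Let $f_c$ be $f$ with its last clause fixed to $c$. Put $\bar f=\mathbb E_cf_c$ and $y_c=\|f_c\|$, and scale $f$ so that $\mathbb E_cy_c=1$. Since $0<a<1$, the reverse Minkowski inequality gives $\|\bar f\|\ge1$.

If the last entry of $\omega$ is blank, then $\mathsf Tf\ge\mathsf T\bar f$. If it is $c$, then $\mathsf Tf\ge\max(\mathsf Tf_c,\tfrac12\mathsf T\bar f)$. Here the right-hand sides are evaluated on the first $m-1$ entries. By induction,

$$
\mathbb E(\mathsf Tf)^{-a}\le U:=\delta+(1-\delta)\,\mathbb E_c\max(y_c,\tfrac12)^{-a}.
$$

Also $\mathbb Ef^a=V:=\mathbb E_cy_c^a$. It suffices to show $U+V\le2$, since this implies $UV\le1$. As $\mathbb E_cy_c=1$, it is enough to prove that for all $y\ge0$,

$$
\chi(y):=y^a+\delta+(1-\delta)\max(y,\tfrac12)^{-a}\le2+a\delta(y-1). \tag{C1}
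$$

The right-hand side is the tangent to $\chi$ at $y=1$. For $y>1/2$,

$$
\chi''(y)=ay^{-a-2}\big[(1-\delta)(1+a)-(1-a)y^{2a}\big]\le0,
$$

because $(1-4a)(1+a)\le1-3a\le(1-a)(1-2a)\le(1-a)4^{-a}$. So (C1) holds on $[1/2,\infty)$.

On $(0,1/2)$ we have $\chi'(y)=ay^{a-1}\ge a\delta$. Thus (C1) extends from $y=1/2$ to $[0,1/2]$. ∎

### 2. Trading success probability for defect

**Lemma C.2.** *Let $s\ge1$, $R=\lfloor12s/\delta\rfloor$ and $m'\le(1-2\delta)m$. Any $(m,r,e^{-s})$-solver yields an*

$$
\big(m',\ r+R,\ 1-2e^{-s}-e^{-\delta m/3}\big)\text{-solver}
$$

*with overhead $\lceil se^{8s/\delta}\rceil\sum_{i\le R}\binom mi$.*

*Proof.* Let $f(\psi)\in[0,1]$ be the success probability of the given solver on $\psi$. Then $\mathbb Ef^a\ge\mathbb Ef\ge e^{-s}$. By Lemma C.1 and Markov's inequality, $\mathsf Tf(\omega)\ge e^{-8s/\delta}$ with probability at least $1-e^{-s}$. In that case some set $I$ has

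$$
|I|\le R\qquad\text{and}\qquad f(\omega^I)\ge e^{-8s/\delta}.
$$

The new solver first draws the pattern of blanks. It gives up if there are more than $2\delta m$ of them, which has probability at most $e^{-\delta m/3}$. Otherwise it forms $\omega$ by placing its input in the first $m'$ nonblank positions and fresh clauses in the remaining nonblank positions.

For every $I$ with $|I|\le R$, it calls the given solver on $\lceil se^{8s/\delta}\rceil$ independent fillings of $\omega^I$. If a set $I$ as above exists, then with probability at least $1-e^{-s}$ some call returns a candidate of defect at most $r$ covering its query. This can be checked in polynomial time.

Such a candidate covers all input clauses outside the at most $R$ positions blanked for that call. Adding one variable from each of the other input clauses to $Y$ gives the required output. ∎

### 3. Proof of Theorem III.2

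Put $\Delta=(\alpha-\beta)/5$ and $\delta=\Delta/(2\alpha)$. Let $m_i=\lfloor\alpha n\rfloor-i\lceil\Delta n\rceil$ for $0\le i\le4$. Then $m_{i+1}\le(1-2\delta)m_i$, and $m_4\ge\beta n$ for large $n$.

The given algorithm is an $(m_0,r,e^{-r})$-solver. For small $\varepsilon_1$ and large $n$, we transform it in four steps.

1. Lemma C.2 with $s=r$ gives an $(m_1,r',3/4)$-solver, where $r'=r+\lfloor12r/\delta\rfloor$.
2. We have $r'\le\varepsilon_0n$, $50(r'/n)^{1/8}\le\Delta$ and $13(r'/n)^{1/8}\le1/4$. So Theorem III.1 gives an $(m_2,0,1/2)$-solver.
3. Lemma C.2 with $s=\ln n$ gives an $(m_3,r'',1-3/n)$-solver, where $r''=\lfloor12\ln n/\delta\rfloor$.
4. Theorem III.1 gives an exact solver on $m_4$ clauses, with success probability at least $1-3/n-13(r''/n)^{1/8}\ge1-n^{-1/9}$.

Since $r\ge\ln n$, both $r'$ and $r''$ are $O(r)$. Using $\sum_{i\le R}\binom mi\le(em/R)^R$ for $1\le R\le m$, each of the four steps has overhead $\exp(O(r\ln^2(n/r)))$, and so does their composition. Finally, append independent clauses to the input to bring its length from $\lfloor\beta n\rfloor$ to $m_4$. ∎
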